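# Module design with pairwise normal scores: the optimal constant is √2/π

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training session is a set of $m$ modules, judged by the expected minimum of their scores. Suppose that differences of two scores are normal, but the scores need not be jointly normal. We prove that the expected minimum is at most its value in the jointly normal model with the same means and correlations, and with all standard deviations multiplied by $\sqrt2/\pi$. We construct populations showing that no larger constant works for all $m$, even if every pair of scores is bivariate normal. For such populations and large $m$, every selection rule based on means and covariances loses a constant fraction of the best attainable gain in the worst case. With unequal means it can lose almost all of it.

## 1. Background

Time in a full flight simulator is scarce, so a pilot can be examined on only a few modules. The manuscript *Module design for pilots training with full flight simulator* (Anonymous n.d., hereafter the FFS paper) chooses the modules that minimize the expected lowest score, assuming that all scores are jointly normal. Its selection rules for known parameters use only means and covariances. Its improvement-based rule is built on the two-variable formula of Clark (1961).

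Normality of two scores is much easier to check than joint normality of fifty. Moreover, Clark's formula is exact whenever the difference of the two scores is normal. We therefore ask how far the conclusions of the FFS paper extend when normality is known only for pairs.

We find that a fraction $\sqrt2/\pi\approx0.450$ of the predicted effect of randomness always survives, and we construct populations in which asymptotically no more does. The same construction gives a lower bound for every selection rule that uses only means and covariances.

## 2. Problem Formulation

A *population* $P$ is the law of a score vector $(Y_1,\dots,Y_M)$ with mean $\theta$ and covariance matrix $\Lambda$. It has *normal differences* if every $Y_i-Y_j$ is normal. It is *pairwise normal* if every $(Y_i,Y_j)$ is bivariate normal, which is a stronger condition. Degenerate normal laws are allowed.

For a session $S\subseteq\{1,\dots,M\}$ of $m$ modules, define the objective and the *gain* over the best single module by
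$$r_P(S)=\mathbb E\min_{i\in S}Y_i,\qquad D_P(S)=\min_{1\le i\le M}\theta_i-r_P(S).$$
We write $r_{\theta,\Lambda}$ for the objective under $\mathcal N(\theta,\Lambda)$. Throughout, $\kappa=\sqrt2/\pi$, and $C$ and the constants in $O(\cdot)$ are absolute.

**THEOREM 1.** *If $P$ has normal differences, then for every session $S$,*
$$r_P(S)\le r_{\theta,\kappa^2\Lambda}(S).$$
*In particular, with equal means the gain is at least $\kappa$ times the gain under $\mathcal N(\theta,\Lambda)$.*

Section 4.2 of the FFS paper treats $m$ scores with common mean $\mu$, variance $\sigma^2$ and correlation $\rho$. Under joint normality their gain is $\sigma\sqrt{1-\rho}\,(\sqrt{2\ln m}+O(1))$. This special case is already extremal.

**THEOREM 2.** *For all $m\ge2$, $\rho\in(0,1)$, $\sigma>0$ and $\mu$, there is an exchangeable, pairwise normal population with these parameters such that*
$$\mu-\mathbb E\min_{i\le m}Y_i\le\sigma\sqrt{1-\rho}\left(\kappa\sqrt{\frac{1+\rho}{2\rho}}\,\sqrt{2\ln m}+\frac C\rho\right).$$
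*Hence $\kappa$ cannot be replaced by a larger constant in Theorem 1, even for pairwise normal populations.*

A *moment rule* is a possibly randomized map from $(\theta,\Lambda)$ to a session, with no limit on computation. All six procedures in Section 5 of the FFS paper are moment rules. The next result uses the covariance pattern of that paper's "regular grouping" scenario.

**THEOREM 3.** *Take $\lceil m^{1/20}\rceil$ groups of $m$ modules, with equal means, equal positive variances, correlation $1/2$ within groups and correlation $0$ between groups. Let $m\to\infty$.*

*(a) For every moment rule there is a pairwise normal population $P$ with these moments for which the selected session $S$ satisfies*
$$\mathbb E\,D_P(S)\le\big(\sqrt{19/20}+o(1)\big)\max_{|S'|=m}D_P(S').$$

*(b) After adding one independent normal module with a suitably lower mean, the same statement holds with the factor $O(1/\sqrt{\ln m})$.*

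## 3. Methodology

Talagrand (1987) proved that subgaussian differences bound the gain *from above* by a constant times the Gaussian gain when the means are equal. Van Handel (2025) gives a comparison with arbitrary means. Theorem 1 goes in the opposite direction. Recent lower bounds for non-Gaussian processes, such as those of Pathak and Zhivotovskiy (2026) and Bednorz (2026), make assumptions on the whole joint law.

Closest to our hypothesis are Kontorovich (2023), who compares maxima under pairwise and full independence, and Berman (1984), who derives unboundedness of sample functions from bivariate distributions. The idea of studying the Fourier transform of the occupation measure comes from Berman's work.

The function $\Phi$ in Section 6 is a dual form of the self-coupling functional of Liu (2025), which Zadik (2026) connected to estimation in Gaussian noise. Comparisons between Fernique's functional and the integrated estimation error appear in arXiv:2612.31552 and, with optimal constants, in arXiv:2612.49174. Lemma 6 is a comparison of that kind, and we claim no novelty for it. Our contributions are the optimal constant, the extremal population and the lower bound for selection.

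We use four published facts. Here $\xi,\xi'$ are independent standard normal vectors in $\mathbb R^n$.

**(F1) Total positivity** (Karlin 1968). If $c>0$, $a_1<\dots<a_n$ and $b_1<\dots<b_n$, then $\det[e^{-c(a_i-b_j)^2}]\ge0$.

**(F2) Bounded holomorphic functions** (Garnett 2007, Chapter II). For bounded measurable $u:\mathbb R\to\mathbb R$, there is a bounded holomorphic $\Psi$ on the upper half-plane such that $\ln|\Psi|$ is the Poisson integral of $u$. Its boundary values satisfy $|\Psi|=e^u$ almost everywhere. Every bounded holomorphic $F$ on the half-plane satisfies
$$\ln|F(\mathrm is)|\le\frac1\pi\int_{\mathbb R}\frac{s\ln|F(t)|}{s^2+t^2}\,dt\qquad(s>0).$$

**(F3) Reverse hypercontractivity** (Borell 1982, with exponents $1/2$ and $0$ and correlation $1/\sqrt2$). For a positive function $A$ with $\mathbb EA(\xi+\xi')^2<\infty$,
$$\mathbb E_\xi\ln\mathbb E_{\xi'}\big[A(\xi+\xi')^2\big]\ge2\ln\mathbb E\,A(\xi+\xi').$$

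**(F4) Evolution variational inequality for the heat flow** (Ambrosio et al. 2008, Chapter 11). Let $V$ be a bounded random vector independent of $\xi$, and let $\pi_r$ be the law of $V+r\xi$. For every nondegenerate normal law $\gamma$ and almost every $r>0$,
$$\frac1{2r}\frac d{dr}W_2^2(\pi_r,\gamma)\le H(\pi_r)-H(\gamma),$$
where $W_2$ is the quadratic Wasserstein distance and $H$ is differential entropy.

We also use the standard bound $\mathbb E\max_{i\le n}Z_i^2\le C\ln n$ for $n\ge2$ standard normal variables with arbitrary dependence.

## 4. Some special cases

### 4.1. Two variables

We first find two independent nonnegative variables with small mean whose difference is normal except for an atom at zero. Write $\hat\nu$ for the characteristic function of $\nu$.

**LEMMA 1.** *For $\alpha\in(0,1]$ and $\varepsilon>0$, there is a probability measure $\nu$ on $[0,\infty)$ such that*
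$$|\hat\nu(t)|^2=\frac{e^{-\alpha t^2}+\varepsilon}{1+\varepsilon},\qquad\int y\,\nu(dy)\le\frac2\pi\sqrt{\ln(1+1/\varepsilon)}.$$

*Proof.* By scaling, it suffices to treat $\alpha=1$. We apply the classical Szegő–Kolmogorov factorization on a lattice and show that the factor is nonnegative.

Fix $h>0$, and let $q_j\propto e^{-j^2h^2/4}$ be a probability distribution on $\mathbb Z$. By Poisson summation,
$$\hat q(ht)=\frac{\sum_ke^{-(t+2\pi k/h)^2}}{\sum_ke^{-(2\pi k/h)^2}}.$$
Pairing $k$ with $-k$ shows that $\hat q(ht)\ge e^{-t^2}$. Also $\hat q(ht)\to e^{-t^2}$ as $h\to0$. The function $\Gamma=(\hat q+\varepsilon)/(1+\varepsilon)$ is even, positive, $2\pi$-periodic and real-analytic, with $\Gamma(0)=1$. Since $\Gamma\ge\hat q$ and $\Gamma\ge\varepsilon/(1+\varepsilon)$,
$$0\le-\ln\Gamma(ht)\le\min\{t^2,\ln(1+1/\varepsilon)\}.\tag{1}$$

Write $\ln\Gamma(\omega)=\gamma_0+2\sum_{j\ge1}\gamma_j\cos j\omega$. The coefficients decay exponentially, so
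$$B(z)=\exp\Big(\frac{\gamma_0}2+\sum_{j\ge1}\gamma_jz^j\Big)=\sum_{j\ge0}b_jz^j$$
is holomorphic and zero-free near the closed unit disc. It satisfies $|B(e^{\mathrm i\omega})|^2=\Gamma(\omega)$, $B(1)=1$ and $b_0>0$.

**(a) Nonnegativity.** Let $U_n=\sum_{j\ge0}b_je_{n-j}$ with independent standard normal $e_n$. Its covariance matrix is
$$\Sigma(n,n')=\frac{q_{n-n'}+\varepsilon\mathbb I\{n=n'\}}{1+\varepsilon}.$$
Since $1/B$ is holomorphic near the closed disc, $(U_n)_{n<0}$ and $(e_n)_{n<0}$ have the same closed linear span. Put $A=\{-N,\dots,-1\}$. For $j\ge1$,
$$b_jb_0=\operatorname{cov}(U_j,U_0\mid U_{-1},U_{-2},\dots)=\lim_{N\to\infty}\frac{\det\Sigma(A\cup\{j\},A\cup\{0\})}{\det\Sigma(A,A)},$$
with rows and columns in increasing order. The denominator is positive. Expanding in the diagonal terms $\varepsilon$, the numerator equals
$$(1+\varepsilon)^{-N-1}\sum_{A'\subseteq A}\varepsilon^{N-|A'|}\det[q_{n-n'}]_{n\in A'\cup\{j\},\;n'\in A'\cup\{0\}}.$$
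This is nonnegative by (F1). Thus $\nu_h=\sum_jb_j\delta_{jh}$ is a probability measure on $[0,\infty)$, and $|\hat\nu_h(t)|^2=\Gamma(ht)$.

**(b) The mean.** We have $-\ln\Gamma(\omega)=2\sum_{j\ge1}\gamma_j(1-\cos j\omega)$, and $\int_0^\infty(1-\cos ct)t^{-2}dt=\pi c/2$ for $c>0$. By (1), the mean of $\nu_h$ is
$$hB'(1)=h\sum_{j\ge1}j\gamma_j=\frac1\pi\int_0^\infty\frac{-\ln\Gamma(ht)}{t^2}\,dt\le\frac2\pi\sqrt{\ln(1+1/\varepsilon)}.$$
The measures $\nu_h$ are therefore tight. Any weak limit point as $h\to0$ has the required properties, the bound on the mean following from Fatou's lemma. ∎

Since there are only finitely many modules, slight negative dependence can cancel the atom once it has been smoothed. Call a function on $\mathbb R^2$ *realizable* if it is the density of the two-coordinate marginal of a finite, nonnegative, exchangeable measure on $\mathbb R^m$. Write $(f\otimes g)(x,x')=f(x)g(x')$.

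**LEMMA 2.** *If $0\le g\le f$ and $0<\int f<\infty$, then $f\otimes f-\frac1{4m}\,g\otimes g$ is realizable.*

*Proof.* By homogeneity assume $\int f=1$. Put $\beta=\int g\in[0,1]$, $e=g-\beta f$ and $N=2m-1$. Then $\int e=0$ and $|e|\le f$. Consider two exchangeable laws.

1. Let $s_1,\dots,s_m$ be the first $m$ entries of a uniformly random arrangement of $m$ plus signs and $m$ minus signs. Given the signs, draw the coordinates independently with densities $f+s_ie$. Since $\mathbb Es_1=0$ and $\mathbb Es_1s_2=-1/N$, the pair density is $f\otimes f-e\otimes e/N$.
2. Let $J$ be uniform on $\{1,\dots,N\}$. Given $J$, draw the coordinates independently, using density $f-\beta e$ for coordinate $J$ (if $J\le m$) and $f$ for the others. The pair density is $f\otimes f-\beta(e\otimes f+f\otimes e)/N$.

Give each law the weight $N/(4m)$. Since $g=e+\beta f$, the resulting pair density is
$$\frac{2N+\beta^2}{4m}\,f\otimes f-\frac1{4m}\,g\otimes g.$$
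The first coefficient is less than $1$, so adding a positive multiple of the product law $f^{\otimes m}$ finishes the proof. ∎

### 4.2. Several pairwise normal variables

**LEMMA 3.** *Let $m\ge2$, $\delta>0$ and $v,\eta\in(0,1)$, and put $\ell=\frac2\pi\sqrt{\ln(1+4m/(\eta v))}$. There are an exchangeable vector $(X_1,\dots,X_m)$ and an event $\mathcal E$ with the following properties.*

*(a) Every pair is centered bivariate normal with correlation $1/(1+2\delta)$, and $\operatorname{var}(X_1-X_2)=2/(1+\delta)$.*

*(b) $\Pr(\mathcal E^c)\le\eta$ and $\mathbb E[X_1\mid\mathcal E]=0$.*

*(c) Conditionally on $\mathcal E$, there are standard normal variables $Z_i$ and a variable $T$ such that*
$$-X_i\le\frac T{1+\delta v}+\sqrt v\,|Z_i|\quad\text{for all }i,$$
$$\mathbb E[T\mid\mathcal E]\le\ell+\sqrt{1+\delta},\qquad\mathbb E[e^{s(T-\ell)}\mid\mathcal E]\le\sqrt{1+\delta}\;e^{s^2/2+s^2/(4\delta)}\quad(s\ge0).$$

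*Proof.* Let $\phi_v$ be the $\mathcal N(0,v)$ density. Take $\nu$ from Lemma 1 with $\alpha=1-v$ and $\varepsilon=\eta v/(4m)$. The density $\lambda=\nu*\phi_v$ has mean $\bar y\le\ell$. If $y,y'$ are independent with density $\lambda$, then
$$y-y'\ \text{ has density }\ (\phi_2+\varepsilon\phi_{2v})/(1+\varepsilon).\tag{2}$$

Put $a(x)=e^{-\delta x^2/2}$, and for $k\in\mathbb R$ define
$$\lambda_k(x)=a(x)\lambda(x-k),\quad f_k(x)=a(x)\phi_1(x-k),\quad g_k(x)=\sqrt v\,a(x)\phi_v(x-k).$$
Then $g_k\le f_k$. By (2) and the choice of $\varepsilon$, at each point $(x,x')$ we have
$$(1+\varepsilon)\int\lambda_k\otimes\lambda_k\,dk=a(x)a(x')\,(\phi_2+\varepsilon\phi_{2v})(x-x'),\tag{3}$$
$$\eta\int\Big(f_k\otimes f_k-\frac{g_k\otimes g_k}{4m}\Big)dk=a(x)a(x')\,(\eta\phi_2-\varepsilon\phi_{2v})(x-x').\tag{4}$$

Both functions are integrable. The first is realized by a mixture of product measures. The second is realized by integrating over $k$ the explicit measures of Lemma 2. Add the two realizing measures and normalize. This defines the law of $X$, and $\mathcal E$ is the event that the first component is used.

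The sum of (3) and (4) is proportional to
$$\exp\Big(-\delta\Big(\frac{x+x'}2\Big)^2-\frac{1+\delta}4(x-x')^2\Big).$$
So $(X_1+X_2)/2$ and $X_1-X_2$ are independent centered normal variables with variances $1/(2\delta)$ and $2/(1+\delta)$. This proves (a). The function (3) carries at least a fraction $1/(1+\eta)$ of the total mass and is invariant under $(x,x')\mapsto(-x,-x')$. This proves (b).

Given $\mathcal E$, we draw $k$ with density proportional to $(\int\lambda_k)^2$, and then draw the $X_i$ independently with density proportional to $\lambda_k$. Completing the square shows that the latter is a mixture, over $z\ge0$, of the laws
$$\mathcal N\Big(\frac{k+z}{1+\delta v},\frac v{1+\delta v}\Big).$$
This gives the first inequality in (c), with $T=-k$.

It remains to estimate $T$. We have
$$\Big(\int\lambda_k\Big)^2=\iint e^{-\delta(k+(y+y')/2)^2}\,e^{-\delta(y-y')^2/4}\,\lambda(y)\lambda(y')\,dy\,dy'.$$
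Thus $T$ has the law of $W+(y+y')/2$. Here $W\sim\mathcal N(0,1/(2\delta))$ is independent of $(y,y')$, whose law is $\lambda\otimes\lambda$ reweighted by $e^{-\delta(y-y')^2/4}$. By (2), this weight has mean at least $(1+\delta)^{-1/2}$. The reweighted law is therefore at most $\sqrt{1+\delta}\,\lambda\otimes\lambda$.

Under $\lambda\otimes\lambda$, (2) and Jensen's inequality give
$$\operatorname{var}(y)\le1,\qquad\mathbb Ee^{s(y-\bar y)/2}\le\mathbb Ee^{s(y-y')/2}\le e^{s^2/4}.$$
In particular $\mathbb E|(y+y')/2-\bar y|\le1$ under this law. Together with $\bar y\le\ell$ and $\mathbb Ee^{sW}=e^{s^2/(4\delta)}$, these estimates give both bounds on $T$. ∎

*Proof of Theorem 2.* Apply Lemma 3 with $\delta=(1-\rho)/(2\rho)$ and $v=\eta=1/\ln(2m)$. The correlation is $\rho$, and $\ell=\frac2\pi\sqrt{\ln m}+O(1)$. Let $\Delta=X_1-\min_iX_i\ge0$. By (b) and (c),
$$\mathbb E[\Delta\mid\mathcal E]\le\ell+\sqrt{1+\delta}+C\sqrt{v\ln m}.$$
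Each $X_1-X_i$ is centered normal with variance at most $2$, so Cauchy–Schwarz gives $\mathbb E[\Delta\,\mathbb I\{\mathcal E^c\}]\le C\sqrt{\eta\ln m}$. Hence
$$-\mathbb E\min_iX_i=\mathbb E\Delta\le\kappa\sqrt{2\ln m}+\sqrt{1+\delta}+C.$$

Set $Y_i=\mu+\sigma\sqrt{(1-\rho)(1+\delta)}\,X_i$. These scores have the required moments, and the bound follows from $1+\delta=(1+\rho)/(2\rho)\le1/\rho$. Letting $m\to\infty$ and then $\rho\to1$ shows that $\kappa$ cannot be increased. ∎

At $\rho=1/2$, for example, the gain can be asymptotically at most $\sqrt3/\pi\approx0.551$ times the jointly normal prediction. For normal differences we obtain the worst case at every $\rho$.

**COROLLARY 1.** *Among populations with normal differences on $m\ge2$ modules with common mean, variance $\sigma^2$ and correlation $\rho\in[0,1)$, the infimum of the gain of all $m$ modules is*
$$\sigma\sqrt{1-\rho}\,\Big(\frac2\pi\sqrt{\ln m}+O(1)\Big).$$

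*Proof.* Theorem 1 gives the lower bound. For the upper bound, take $Y'$ from Theorem 2 with $\rho'=1-1/(2m)$ and $\sigma'^2(1-\rho')=\sigma^2(1-\rho)$. Put
$$Y_i=Y_i'-\frac1m\sum_jY_j'+W,$$
where $W$ is independent of $Y'$, with the desired mean and with variance $\sigma^2(\rho+(1-\rho)/m)$. Then $Y$ has the required moments, and it has the same differences and gain as $Y'$. ∎

## 5. Selection with known θ and Λ

With equal means, a session $S_G$ that is optimal under $G=\mathcal N(\theta,\Lambda)$ is within a constant factor of optimal for every population $P$ with these moments and normal differences. Indeed, Talagrand's comparison gives $D_P(S)\le CD_G(S)$ for every $S$, so Theorem 1 yields
$$D_P(S_G)\ge\kappa D_G(S_G)\ge\kappa D_G(S)\ge(\kappa/C)D_P(S).$$
Theorem 3 says that no moment rule brings this factor close to $1$, and that no constant factor is possible for arbitrary means. We prove it by hiding one jointly normal group among copies of the example above.

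*Proof of Theorem 3.* Normalize the means to $0$ and the variances to $4/3$. Put
$$L=\ln m,\qquad N=\lceil m^{1/20}\rceil,\qquad u=\sqrt{19L/15}.$$
For $J\in\{1,\dots,N\}$, define a population $P_J$ with independent groups. Group $J$ is jointly normal. Every other group has the law of Lemma 3 with $\delta=1/2$, $v=1/L$ and $\eta=1/(NL)$.

All the $P_J$ are pairwise normal and have the prescribed moments. If $J$ is chosen uniformly, the output $S$ of a moment rule is therefore independent of $J$. We claim that, averaging over $J$, $S$ and the scores,
$$\mathbb E\Big(\max_{i\in S}(-Y_i)-u\Big)^+=O(1).\tag{5}$$

**(a) The jointly normal group.** In group $J$ write $-Y_i=\sqrt{2/3}\,(W+\xi_i)$ with independent standard normal variables. The expected number of selected modules in this group is $m/N\le m^{19/20}$. Its contribution to (5) is at most
$$\mathbb E|W|+m^{19/20}\,\mathbb E\big(\sqrt{2/3}\,\xi_1-u\big)^+\le1+m^{19/20}e^{-3u^2/4}=2.$$

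**(b) The other groups.** We bound the maximum over all their modules, selected or not. With probability at most $N\eta=1/L$, the event $\mathcal E$ fails in some group. Since $\mathbb E\max_iY_i^2=O(L)$, this case contributes $O(1)$ by Cauchy–Schwarz.

Now condition on $\mathcal E$ in all these groups. The terms $\sqrt v\,|Z_i|$ in Lemma 3(c) have expected maximum $O(1)$. Moreover,
$$\ell=\Big(\frac2\pi\sqrt{21/20}+o(1)\Big)\sqrt L,$$
so $u-\ell\ge0.47\sqrt L$ for large $m$. Taking $s=(u-\ell)/2\ge1$ in Lemma 3(c) gives
$$\mathbb E[(T-u)^+\mid\mathcal E]\le\mathbb E[e^{s(T-u)}\mid\mathcal E]\le2e^{s^2-s(u-\ell)}\le2m^{-0.055}.$$
The sum of these bounds over the $N-1$ groups tends to $0$. This proves (5).

By (5), there is a value of $J$ for which $-\mathbb E\,r_{P_J}(S)\le u+O(1)$. The session $S_J$ consisting of group $J$ has
$$-r_{P_J}(S_J)=(1+o(1))\sqrt{4L/3}.$$
Since $u=\sqrt{19/20}\sqrt{4L/3}$, the first assertion follows.

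For the second, add an independent module with law $\mathcal N(-u,4/3)$. It contributes $O(1)$ to (5), and the smallest mean is now $-u$. For some $J$, the rule's expected gain is thus at most $O(1)$, while $S_J$ has gain $(\sqrt{4/3}-\sqrt{19/15}+o(1))\sqrt L$. ∎

We have not optimized the constant $\sqrt{19/20}$. The theorem does not apply to rules that learn higher-order features of the population from data.

## 6. Comparison analysis

It remains to prove Theorem 1. Fix a population with normal differences and a session $S$. Choose vectors $x_j\in\mathbb R^m$, $j\in S$, with $\langle x_j,x_l\rangle=\Lambda(j,l)$, and fix a probability vector $p$ on $S$. All sums below run over the support of $p$. For $t\in\mathbb R$, define
$$K_t(j,l)=\big|\mathbb Ee^{\mathrm it(Y_j-Y_l)}\big|=e^{-t^2|x_j-x_l|^2/2},\qquad Q_t(u)=\sum_{j,l}p_jp_le^{u_j+u_l}K_t(j,l),$$
$$\Phi(t)=-\ln\min\Big\{Q_t(u):\sum_jp_ju_j=0\Big\}.$$

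We have $Q_t(0)\le1$ and $Q_t(u)\ge p_j^2e^{2u_j}$. Together with the constraint, these bounds confine the minimization to a compact set independent of $t$. The diagonal terms make $Q_t$ strictly convex. Hence the minimizer $u(t)$ is unique, bounded and continuous in $t$, and $\Phi$ is even and nonnegative. The Lagrange condition is
$$e^{u_j(t)}\sum_lp_le^{u_l(t)}K_t(j,l)=e^{-\Phi(t)}\quad\text{for all }j\text{ with }p_j>0.\tag{6}$$

**LEMMA 4.**
$$\sum_jp_j\theta_j-r_P(S)\ge\frac1\pi\int_0^\infty\frac{\Phi(t)}{t^2}\,dt.$$

*Proof.* Fix $s>0$. Let $\Psi_j$ be the function that (F2) associates with $u_j(\cdot)$, multiplied by a constant of modulus one so that $\Psi_j(\mathrm is)>0$. Since $\sum_jp_ju_j(t)=0$ for all $t$, we have $\sum_jp_j\ln\Psi_j(\mathrm is)=0$.

Put $Y_*=\min_{j\in S}Y_j$ and define the random function
$$F(z)=\sum_jp_j\Psi_j(z)\,e^{\mathrm iz(Y_j-Y_*)}.$$
It is holomorphic on the upper half-plane and bounded there by a deterministic constant. By concavity of the logarithm,
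$$\ln F(\mathrm is)\ge-s\Big(\sum_jp_jY_j-Y_*\Big).$$
Combining this with (F2) gives
$$\sum_jp_jY_j-Y_*\ge\frac1{2\pi}\int_{\mathbb R}\frac{-\ln|F(t)|^2}{s^2+t^2}\,dt.\tag{7}$$

For real $t$, the variable $Y_*$ cancels from $|F(t)|^2$. The $\Psi_j$ are deterministic, so for almost every $t$,
$$\mathbb E|F(t)|^2=\sum_{j,l}p_jp_l\Psi_j(t)\overline{\Psi_l(t)}\,\mathbb Ee^{\mathrm it(Y_j-Y_l)}\le Q_t(u(t))=e^{-\Phi(t)}.$$
By Jensen's inequality, $\mathbb E[-\ln|F(t)|^2]\ge\Phi(t)$. Take expectations in (7); the order of integration can be exchanged because $-\ln|F|^2$ is bounded below. Finally let $s\downarrow0$ and use monotone convergence. ∎

Let $V$ equal $x_j$ with probability $p_j$, and let $\xi$ be an independent standard normal vector in $\mathbb R^m$. Write
$$I(s)=H(sV+\xi)-H(\xi)$$
for the mutual information between $V$ and $sV+\xi$. The next lemma supplies the factor $\sqrt2$ in $\kappa$.

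**LEMMA 5.** *For every $s>0$, $I(s)\le\Phi(s/\sqrt2)$.*

*Proof.* Put $t=s/\sqrt2$, $K=K_t$, $u=u(t)$, $c_j=p_je^{u_j}$ and $Q=e^{-\Phi(t)}$. Consider the probability measure
$$R=\frac1Q\sum_{j,l}c_jc_lK(j,l)\;\mathcal N\Big(\frac{s(x_j+x_l)}2,\mathrm{Id}\Big).$$
The variational formula for mutual information gives
$$I(s)\le\sum_ip_i\,\mathrm{KL}\big(\mathcal N(sx_i,\mathrm{Id})\,\|\,R\big).\tag{8}$$

Fix $i$ with $p_i>0$. Put $d_j=s(x_j-x_i)$ and $A(z)=\sum_jc_j\exp(\langle z,d_j\rangle/2-|d_j|^2/2)$. At the point $sx_i+z$, the density of $R$ relative to $\mathcal N(sx_i,\mathrm{Id})$ is
$$\frac1Q\sum_{j,l}c_jc_l\exp\Big(-\frac{|d_j-d_l|^2}4+\frac{\langle z,d_j+d_l\rangle}2-\frac{|d_j+d_l|^2}8\Big)=\frac1Q\,\mathbb E_{\xi'}\big[A(z+\xi')^2\big].$$
The equality follows by expanding the square and using the parallelogram law. Also, by (6),
$$\mathbb EA(\xi+\xi')=\sum_jc_je^{-|d_j|^2/4}=\sum_jc_jK(i,j)=Qe^{-u_i}.$$
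Therefore (F3) gives
$$\mathrm{KL}\big(\mathcal N(sx_i,\mathrm{Id})\,\|\,R\big)=\ln Q-\mathbb E_\xi\ln\mathbb E_{\xi'}\big[A(\xi+\xi')^2\big]\le-\ln Q+2u_i.$$
Substitute this into (8) and use $\sum_ip_iu_i=0$. ∎

For $r\ge0$, let $\pi_r$ be the law of $V+r\xi$. Let $w(r)$ be the largest value of $\mathbb E\langle U,Z\rangle$ over couplings of $U\sim\pi_r$ and $Z\sim\mathcal N(0,\mathrm{Id})$. The number $w(0)$ is Fernique's functional.

**LEMMA 6.** $\displaystyle w(0)\le\int_0^\infty\frac{I(s)}{s^2}\,ds.$

*Proof.* The function $w$ is Lipschitz, since
$$|w(r)-w(r')|\le\sqrt m\,W_2(\pi_r,\pi_{r'})\le m|r-r'|.$$
For $b>0$,
$$W_2^2\big(\pi_r,\mathcal N(0,b^2\mathrm{Id})\big)=\mathbb E|V|^2+mr^2+mb^2-2b\,w(r).$$
By (F4), for almost every $r$ and all rational $b>0$,
$$m-\frac br\,w'(r)\le H(\pi_r)-H\big(\mathcal N(0,b^2\mathrm{Id})\big).$$
Letting $b\to r$ gives $m-w'(r)\le I(1/r)$. Integrating over $(0,r_0)$,
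$$w(0)\le w(r_0)-mr_0+\int_0^{r_0}I(1/r)\,dr.$$
By Cauchy–Schwarz, $w(r_0)\le\sqrt{m(\mathbb E|V|^2+mr_0^2)}=mr_0+o(1)$ as $r_0\to\infty$. The substitution $s=1/r$ finishes the proof. ∎

*Proof of Theorem 1.* Let $Z\sim\mathcal N(0,\mathrm{Id})$. Let $\tau$ be the least index minimizing $\theta_j-\kappa\langle x_j,Z\rangle$ over $S$, and take $p$ to be the law of $\tau$. Then
$$r_{\theta,\kappa^2\Lambda}(S)=\sum_jp_j\theta_j-\kappa\,\mathbb E\langle x_\tau,Z\rangle\ge\sum_jp_j\theta_j-\kappa\,w(0).$$
By Lemmas 6, 5 and 4, in that order,
$$\kappa\,w(0)\le\frac{\sqrt2}\pi\int_0^\infty\frac{\Phi(s/\sqrt2)}{s^2}\,ds=\frac1\pi\int_0^\infty\frac{\Phi(t)}{t^2}\,dt\le\sum_jp_j\theta_j-r_P(S).$$
The two displays give $r_P(S)\le r_{\theta,\kappa^2\Lambda}(S)$. ∎

## References

Ambrosio L, Gigli N, Savaré G (2008) *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. (Birkhäuser, Basel).

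Anonymous (n.d.) Module design for pilots training with full flight simulator. Manuscript submitted to *Operations Research*.

Bednorz W (2026) Suprema of unconditional log-concave processes and the entropy of exponential tilts. arXiv:2612.33733.

Berman SM (1984) Unboundedness of sample functions of stochastic processes with arbitrary parameter sets, with applications to linear and $l_p$-valued parameters. *Osaka Journal of Mathematics* 21(1):133–147.

Borell C (1982) Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180:225–234.

Clark CE (1961) The greatest of a finite set of random variables. *Operations Research* 9(2):145–162.

Garnett JB (2007) *Bounded Analytic Functions*, revised 1st ed. (Springer, New York).

*Information, estimation and the sub-Gaussian comparison theorem.* Preprint, arXiv:2612.31552.

*Integrated minimum mean-square error and entropic optimal transport.* Preprint, arXiv:2612.49174.

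Karlin S (1968) *Total Positivity*, Vol. I (Stanford University Press, Stanford).

Kontorovich A (2023) Decoupling maximal inequalities. arXiv:2302.14150.

Liu J (2025) Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

Pathak R, Zhivotovskiy N (2026) A remark on the majorizing measures theorem for general processes. arXiv:2606.03973.

Talagrand M (1987) Regularity of Gaussian processes. *Acta Mathematica* 159:99–149.

van Handel R (2025) On the subgaussian comparison theorem. arXiv:2512.18588.

Zadik I (2026) A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
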